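# Complexity of Training Multi-Output ReLU Neural Networks One Node Below Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of $N-1$ ReLU nodes followed by a layer of ReLU outputs can be made to fit any $N$ distinct points with 0/1 labels in polynomial time. We show that this bound cannot be improved by a single node when the number of outputs is part of the input, unless P = NP. For some constant $\delta>0$, it is NP-hard to distinguish data that can be fitted exactly with $(1-\delta)N$ first-layer nodes from data that need $N-1$, even in input dimension six. On a class of inputs that contains our instances and all affinely independent inputs, $\delta$ cannot exceed $1/2$ unless NP = coNP. We also show that with two outputs and unrestricted input dimension, exact training is NP-hard at widths $k\ge N-N^\varepsilon$, for every fixed $\varepsilon>0$.

**Keywords:** NP-hardness, ReLU network, over-parameterization, sign pattern, Fan's lemma

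## 1 Introduction

A $(k,j)$-ReLU neural network (NN) has a first layer of $k$ ReLU nodes, fully connected to a second layer of $j$ ReLU nodes that produce the output. Given $N$ labelled points, the training problem asks for weights that reproduce all the labels.

Boob, Dey and Lan [4] proved that this problem is NP-hard for $k=2$ and every $j\ge1$. They also showed that it becomes easy at $k=N$, where the network can memorize the data. Their algorithm is stated for one output, but it works for any number. They asked what happens at the widths in between. We answer this question for networks whose number of outputs is part of the input.

**Training at small width.** Exact training with one linear output is NP-hard for every fixed $k\ge2$ [8]. Froese and Hertrich [7] proved NP-hardness in dimension two when $k$ is part of the input. Their gadget spends more than thirty data points on four nodes, so the width stays well below $N$. With two inputs and two linear outputs, training is $\exists\mathbb R$-complete [2].

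**Training at large width.** The memorization construction appears in [18]. For one linear output and inputs in general position, $O(\lceil N/d\rceil)$ nodes suffice in dimension $d$ [5]. One might therefore hope that a few nodes can always be saved efficiently, at least when the data admit a much smaller network. We show that this fails with many outputs.

**Related literature.** The closest work concerns sign patterns. A sign pattern is an *L-matrix* if every real matrix with that pattern has independent rows. Klee, Ladner and Manber [12] proved that recognizing L-matrices is coNP-complete. Jacobs and Jamison [11] proved NP-completeness of the related problem of finding two disjoint subfamilies of a set family with equal unions. Through Lemma 4.1, which is a form of the usual duality for sign patterns [1], their result already gives NP-hardness at width exactly $N-2$.

These results separate full rank from rank deficiency one. Hardness is also known at constant rank [3]. We know of no earlier result that separates full rank from a linear rank deficiency. This gap is our main contribution.

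**Main Contributions**

- *NP-hardness with a linear gap.* When $j$ is part of the input, it is NP-hard to save one node over memorization, even if $\delta N$ nodes can be saved and the dimension is six (Theorem 3.1). When the dimension is also unrestricted, training is NP-hard at every width from $2$ to $N-2$ (Corollary 3.2).
- *Limits on the gap.* On neighborly inputs (Definition 2.2), which include our instances, $\delta>1/2$ would imply NP = coNP. On such inputs, a node can be saved in polynomial time once the optimal width is below a constant times $N/\log (j+1)$ (Theorem 3.4).
- *Two outputs.* In unrestricted dimension, two outputs suffice for NP-hardness at widths $k\ge N-N^\varepsilon$ (Theorem 3.5).

## 2 Notation and Definitions

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max(z,0)$. The all-ones vector is $\mathbf 1$, and $e_i$ is the $i$-th unit vector. A $(k,j)$-ReLU NN computes

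$$F_l(x)=\Big[w_{l,0}+\sum_{r=1}^k w_{l,r}[a_r(x)]_+\Big]_+,\qquad l\in[j],$$

where the $a_r:\mathbb R^d\to\mathbb R$ are affine and all weights are real.

**Definition 2.1 (Training problem).** A data set consists of $N\ge2$ distinct inputs $x^i\in\mathbb Q^d$ with labels $y^i\in\{0,1\}^j$. A network *fits* the data if $F(x^i)=y^i$ for all $i$. Let $\kappa$ be the least $k\geq 0$ for which some $(k,j)$-ReLU NN fits. The training problem at width $k$ asks whether $\kappa\le k$.

We describe the labels by their *zero sets* $Z_l=\{i:y^i_l=0\}$ for $l\in[j]$, and we put $Z_0=[N]$. A *node vector* is a vector $([a(x^i)]_+)_{i\in[N]}$ with $a$ affine. The following is the hard-sorting criterion of [4], applied to each output.

**Observation 1.** *Nodes with vectors $h_1,\dots,h_k$ can be completed to a fitting network if and only if $\operatorname{span}(\mathbf 1,h_1,\dots,h_k)$ contains, for every $l\in[j]$, a nonnegative vector with support exactly $Z_l$.*

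Indeed, if $\theta\in\mathbb R^N$ lists the values of output $l$ before its ReLU, then $\mathbf 1-\theta$ is such a vector. Conversely, given such a vector $z$, take $\theta=\mathbf 1-\lambda z$ with $\lambda$ large.

**Observation 2** (after [18]). *A fitting network with $N-1$ first-layer nodes can be found in polynomial time.*

To see this, choose an integer $\lambda\le dN^2$ for which $g(x)=\sum_r\lambda^{r-1}x_r$ separates the inputs. Such a $\lambda$ exists because each pair excludes at most $d-1$ values. Sort the inputs by $g$. Then $\mathbf 1$ and the vectors of the nodes $[g(x)-g(x^i)]_+$, $i<N$, form a triangular basis of $\mathbb R^N$.

**Definition 2.2.** The inputs are *neighborly* if every nonnegative vector in $\mathbb R^N$ with at most three nonzero entries is a node vector.

Affinely independent inputs are neighborly. So are the points $x^i=(i,i^2,\dots,i^6)$. Given values on a set $T$ of at most three indices, interpolate them by a quadratic $q$. The polynomial $q(s)-\lambda\prod_{i\in T}(s-i)^2$ has degree at most six, so it is an affine function of $(s,\dots,s^6)$. For large $\lambda$, it is negative on $[N]\setminus T$.

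## 3 Main Results

All hardness statements refer to polynomial-time many-one reductions.

**Theorem 3.1.** *There is an absolute constant $\delta>0$ such that, with $j$ part of the input, it is NP-hard to distinguish data sets with $\kappa\le(1-\delta)N$ from data sets with $\kappa=N-1$. This holds when the inputs are $x^i=(i,i^2,\dots,i^6)$, and also when they are $x^i=e_i\in\mathbb R^N$.*

The proof is in Section 4. The output ReLUs are essential. With linear outputs and the inputs $e_i$, the least width is obtained by computing a matrix rank.

The theorem has two corollaries, both proved in Appendix A.3. The first, together with Observation 2, settles every width $k\ge2$. The second is a gap version of the theorem of [12].

**Corollary 3.2.** *Let $k(N)$ be computable in time $\mathrm{poly}(N)$ and satisfy $2\le k(N)\le N-2$ for all $N\ge4$. With $d$ and $j$ part of the input, training on $N$ points at width $k(N)$ is NP-hard.*

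**Corollary 3.3.** *Given a support pattern with $N$ rows, it is NP-hard to distinguish whether some nonnegative matrix with exactly that support has rank at most $(1-\delta)N$, or every such matrix has rank $N$.*

It is natural to ask whether $(1-\delta)N$ can be replaced by $o(N)$. On neighborly inputs, there is a topological obstruction.

**Theorem 3.4.** *Consider data sets with neighborly inputs.*

1. *Distinguishing $\kappa\le N/2-2$ from $\kappa=N-1$ is not NP-hard unless NP = coNP.*
2. *Let $b=\lfloor\log_2(j+1)\rfloor+1$. If $\kappa+1<N/b$, then a fitting network with $N-2$ first-layer nodes can be found in polynomial time.*

The proof, in Appendix A.4, uses Fan's lemma. It shows that data that need $N-1$ nodes have a short certificate that they need about $N/2$.

Theorem 3.1 uses polynomially many outputs. Our last result, proved in Appendix A.5, needs only two.

**Theorem 3.5.** *Fix $j\ge2$ and $\varepsilon>0$. With $d$ and $k$ part of the input, training a $(k,j)$-ReLU NN is NP-hard even on instances with $k\ge N-N^\varepsilon$.*

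## 4 Saving One Node is NP-hard

A vector $\sigma\in\{-1,0,1\}^N$ *splits* a set $Z$ if it either vanishes on $Z$ or takes both values $+1$ and $-1$ on $Z$. We call $\sigma$ *balanced* if it is nonzero and splits all of $Z_0,\dots,Z_j$.

**Lemma 4.1.** *If $\kappa\le N-2$, then a balanced vector exists. Conversely, if the inputs are neighborly, a balanced vector can be turned in polynomial time into a fitting network with $N-2$ first-layer nodes.*

The proof is in Appendix A.1. We reduce from the following problem. A vertex set is *independent* if it contains no hyperedge.

**Theorem 4.2** (Dinur, Guruswami, Khot and Regev [10]). *For every $\eta>0$, it is NP-hard to distinguish 3-uniform hypergraphs on $n$ vertices that have an independent set of size at least $(1/2-\eta)n$ from those in which every independent set has size at most $\eta n$.*

The construction in [10] has vertex weights, which are removed in the usual way by duplicating vertices.

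We also need the parity checks of an expander code, as in [16], but read over the reals. Appendix A.2 derives the next lemma from the expanders of [6].

**Lemma 4.3.** *There are constants $\Delta,t\in\mathbb N$ and $\beta\in(0,1)$ such that, for all large $n$, one can construct in polynomial time a list of at most $n/4$ nonempty subsets of $[n]$, called checks, with these properties:*

1. *Every check has at most $t$ elements, and every element lies in at most $\Delta$ checks.*
2. *For every $X\subseteq[n]$ with $|X|\le\beta n$, at least $\Delta|X|/2$ checks contain exactly one element of $X$.*

The idea of the reduction is as follows. An independent set $I$ gives a space of dimension $\Omega(n)$, consisting of the real vectors that are supported on $I$ and sum to zero on every check. Each dimension of this space will save one node. For the saving to be linear in $N$, we can afford only $O(n)$ data points. The hypergraph is therefore encoded in the outputs alone.

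The difficulty lies in the reverse direction. Lemma 4.1 supplies only signs, and these need not come from any real solution of the checks. We show that the signs still describe a directed graph in which many vertices lie on short common closed walks. The outputs forbid such a walk from covering a hyperedge.

### 4.1 Reduction

Let $H$ be a hypergraph on $[n]$ from Theorem 4.2, with $\eta=\min(1/8,\beta/2)$. We may assume that $n$ is large. Take the checks of Lemma 4.3, and set

$$R=\lceil\log_{3/2}n\rceil,\qquad M=\lceil4/\beta\rceil,\qquad L=6\cdot2^MR=O(\log n).$$

**Data points.** The data points are indexed by *symbols*. Each symbol $\varphi$ names a linear form in variables $u_1,\dots,u_n$ and has a partner symbol $-\varphi$. Different symbols are kept distinct even if they name the same form. There are three kinds.

- *Literals.* These are $u_v$ and $-u_v$ for $v\in[n]$. Two literals $p=su_v$ and $q=-su_{v'}$, where $s=\pm1$, are *adjacent* if $v\ne v'$ and some check contains both $v$ and $v'$.
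- *Steps.* For each ordered pair $(p,q)$ of adjacent literals, there is a symbol $\varphi_{p,q}=tq+(-p)$. Its partner is $\varphi_{-p,-q}$.
- *Partial sums.* For a check $C=\{v_1<\dots<v_r\}$, let $\psi_{C,1}$ be the literal $u_{v_1}$. For $2\le i\le r$, there are symbols $\psi_{C,i}=\psi_{C,i-1}+u_{v_i}$ and $-\psi_{C,i}=(-\psi_{C,i-1})+(-u_{v_i})$.

Thus every symbol other than a literal has a *defining equation* $\varphi=\alpha\varphi'+\varphi''$, where $\alpha>0$ and $\varphi',\varphi''$ are distinct earlier symbols. The number of symbols satisfies

$$N\le2n+2\Delta(t-1)n+2\Delta n=2(1+\Delta t)n. \tag{1}$$

Number the symbols in any order, and give them either of the two families of inputs in Theorem 3.1.

**Labels.** There is one output for each of the following zero sets.

- **(Z1)** $\{\varphi,-\varphi\}$, for every symbol $\varphi$.
- **(Z2)** $\{\varphi',\varphi'',-\varphi\}$, for every defining equation $\varphi=\alpha\varphi'+\varphi''$.
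- **(Z3)** $\{p\}\cup\{-\varphi_{p,q}: q=-su_{v'},\ v'\in C\setminus\{v\}\}$, for every literal $p=su_v$ and every check $C\ni v$.
- **(Z4)** $\{p_i,\ \varphi_{p_i,p_{i+1}}:0\le i<\ell\}$, for every closed walk $p_0,p_1,\dots,p_\ell=p_0$ of adjacent literals such that $1\le\ell\le L$ and the variables on the walk include all three vertices of some hyperedge.

A literal is adjacent to at most $\Delta t$ others. Hence there are at most $2nL(\Delta t)^L=n^{O(1)}$ walks to examine, and the reduction runs in polynomial time.

We begin with the forward direction.

**Lemma 4.4.** *If $H$ has an independent set $I$ with $|I|\ge3n/8$, then $\kappa\le N-1-n/8$.*

**Proof.** Let $U$ be the space of all $u\in\mathbb R^n$ that vanish outside $I$ and satisfy $\sum_{v\in C}u_v=0$ for every check $C$. Let

$$V=\{(\varphi(u))_\varphi:u\in U\}\subseteq\mathbb R^N.$$

The literals are among the symbols, so $\dim V=\dim U\ge3n/8-n/4=n/8$.

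The space $V$ is the solution set of the equations

$$c_\varphi+c_{-\varphi}=0,\qquad \alpha c_{\varphi'}+c_{\varphi''}+c_{-\varphi}=0,\qquad c_{\psi_{C,|C|}}=0,\qquad c_{u_v}=0,$$

taken over all symbols, all defining equations, all checks and all $v\notin I$, respectively. Each coefficient vector is nonnegative and has at most three nonzero entries. It is therefore a node vector. The first family of equations shows that $\mathbf 1\in V^\perp$. So $V^\perp$ has a basis consisting of $\mathbf 1$ and $N-1-\dim V$ node vectors.

By Observation 1, it remains to find in $V^\perp$ a nonnegative vector with support exactly $Z$, for each zero set $Z$. Stiemke's lemma [17] says that a subspace of $\mathbb R^Z$ containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. We apply it to the projection of $V$ onto the coordinates in $Z$. It thus suffices to prove:

$$\text{if }u\in U\text{ and }\varphi(u)\ge0\text{ for all }\varphi\in Z,\text{ then }\varphi(u)=0\text{ for all }\varphi\in Z. \tag{2}$$

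For (Z1) and (Z2), this follows from the equations above.

For (Z3), the check gives $\sum_q q(u)=p(u)$. Hence

$$(t-|C|+1)\,p(u)+\sum_q\big(p(u)-tq(u)\big)=0.$$

This is a relation among the forms in $Z$ with strictly positive coefficients, so (2) holds.

For (Z4), the hypothesis of (2) says that $0\le p_i(u)\le t\,p_{i+1}(u)$ all around the walk. The walk covers a hyperedge, so it contains a variable outside $I$. Thus some $p_i(u)$ is zero. Going backwards around the walk, all $p_i(u)$ are zero, and so are all the steps. ∎

#### 4.1.1 Balanced Vectors and Expansion

Suppose that $\sigma$ is balanced. By (Z1), $\sigma(-\varphi)=-\sigma(\varphi)$ for every symbol. If $\sigma$ vanished on all literals, then (Z2) and induction would make it vanish everywhere. Hence the set

$$S=\{v\in[n]:\sigma(u_v)\ne0\}$$

is nonempty. For $v\in S$, let $p_v\in\{u_v,-u_v\}$ be the literal with $\sigma(p_v)=1$.

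Define a directed graph $G$ on $S$. It has an arc $v\to v'$ whenever $p_v$ and $p_{v'}$ are adjacent and $\sigma(\varphi_{p_v,p_{v'}})=1$. Let $B_r(v)$ be the set of vertices reachable from $v$ by at most $r$ arcs.

**Proposition 4.5.** *Every $v\in S$ satisfies $|B_R(v)|>\beta n$.*

**Proof.** We first show that each $v\in S$ has an out-neighbor in each check $C\ni v$. Put $p=p_v$. The set (Z3) for $p$ and $C$ contains the positive symbol $p$, so it also contains a negative symbol $-\varphi_{p,q}$. Here $q$ is a literal of some $v'\in C\setminus\{v\}$.

The set (Z2) for $\varphi_{p,q}$ is $\{q,-p,-\varphi_{p,q}\}$. Its last two members are negative, so $\sigma(q)=1$. Thus $v'\in S$, $q=p_{v'}$, and $v\to v'$ is an arc.

Now let $X\subseteq S$ with $|X|\le\beta n$. At least $\Delta|X|/2$ checks meet $X$ exactly once, and each of them contains an out-neighbor of $X$ outside $X$. A vertex lies in at most $\Delta$ checks, so $X$ has at least $|X|/2$ out-neighbors outside $X$.

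If $|B_R(v)|\le\beta n$, we can apply this to $B_0(v),\dots,B_{R-1}(v)$. We obtain $|B_R(v)|\ge(3/2)^R\ge n$, a contradiction. ∎

Proposition 4.5 gives short paths in one direction only. The next proposition provides the return paths.

**Proposition 4.6.** *There are $r\le2^MR$, a vertex $z\in S$ and a set $K\subseteq S$ with $|K|>\beta n/2$ such that $w\in B_r(z)$ and $z\in B_r(w)$ for all $w\in K$.*

**Proof.** Let $f(r)=\min_{v\in S}|B_r(v)|$. This function is nondecreasing and at most $n$, and $f(R)>\beta n$. Since $M\beta/4\ge1$, some $r=2^iR$ with $0\le i<M$ satisfies

$$f(2r)\le f(r)+\beta n/4.$$

Choose $v$ with $|B_{2r}(v)|=f(2r)$, and put $A=B_r(v)$. Then $|A|>\beta n$. For $w\in A$, both $A$ and $B_r(w)$ lie in $B_{2r}(v)$. Therefore

$$|A\setminus B_r(w)|\le f(2r)-f(r)\le\beta n/4. \tag{3}$$

By double counting, there is a $z\in A$ such that at most $\beta n/4$ vertices $w\in A$ have $z\notin B_r(w)$. Delete these vertices from $A$. Also delete $A\setminus B_r(z)$, which has at most $\beta n/4$ elements by (3). The remaining set is $K$. ∎

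#### 4.1.2 From Short Walks to the Hypergraph

**Lemma 4.7.** *If every independent set of $H$ has size at most $\eta n$, then there is no balanced vector.*

**Proof.** Suppose that $\sigma$ is balanced, and take $r$, $z$ and $K$ from Proposition 4.6. Since $|K|>\beta n/2\ge\eta n$, the set $K$ contains a hyperedge.

Walk in $G$ from $z$ to each of its three vertices and back. This closed walk has length at most $6r\le L$, so its literals $p_v$ define a zero set of type (Z4). By the definition of $G$, every symbol in that set has $\sigma=1$. Hence $\sigma$ does not split it, a contradiction. ∎

**Proof of Theorem 3.1.** Put $\delta=1/(16(1+\Delta t))$. By (1), $\delta N\le n/8$.

If $H$ has an independent set of size at least $(1/2-\eta)n\ge3n/8$, then Lemma 4.4 gives $\kappa\le(1-\delta)N$. In the other case of Theorem 4.2, Lemmas 4.7 and 4.1 give $\kappa\ge N-1$, and Observation 2 gives equality. ∎

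## 5 Discussion

When the number of outputs is unrestricted, the over-parameterization result of [4] can be improved from $N$ nodes to $N-1$ and no further, unless P = NP. This remains true for data that can be fitted with a constant fraction fewer nodes.

Our constant $\delta$ is small, and we have not closed the gap between it and the upper limit $1/2$. That limit is proved only for neighborly inputs. All our hardness results concern exact fitting and use at least two outputs. For a fixed number $j\ge2$ of outputs, we do not know the complexity at width $N-O(1)$.

## Appendix A Proofs of Auxiliary Results

### A.1 Proof of Lemma 4.1

Suppose that node vectors $h_1,\dots,h_k$ with $k\le N-2$ give a fit. Choose $c\ne0$ orthogonal to $\mathbf 1,h_1,\dots,h_k$. By Observation 1, for each $0\le l\le j$, the vector $c$ is orthogonal to a nonnegative vector with support $Z_l$. So the sign vector of $c$ is balanced.

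Conversely, let $\sigma$ be balanced, with positive part $P$ and negative part $Q$. Both are nonempty because $\sigma$ splits $Z_0$. Let $c$ equal $1/|P|$ on $P$, $-1/|Q|$ on $Q$, and $0$ elsewhere. The hyperplane $c^\perp$ contains $\mathbf 1$ and is spanned by the vectors

$$e_i\quad(i\notin P\cup Q),\qquad\qquad |P|e_p+|Q|e_q\quad(p\in P,\ q\in Q).$$

These are node vectors, and $N-2$ of them extend $\mathbf 1$ to a basis of $c^\perp$.

For each $l$, add up those spanning vectors whose support lies in $Z_l$. Since $\sigma$ splits $Z_l$, the sum has support exactly $Z_l$. Observation 1 now gives a fit. All weights can be found by linear programming. ∎

### A.2 Proof of Lemma 4.3

Capalbo, Reingold, Vadhan and Wigderson [6] give constants $\Delta$ and $\beta\in(0,1)$ with the following property. For every large power of two $n'$, one can construct in polynomial time a bipartite graph with $n'$ left vertices of degree $\Delta$ and $n'/16$ right vertices, in which every set $X$ of at most $\beta n'$ left vertices has at least $3\Delta|X|/4$ neighbors.

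Take $n\le n'<2n$ and keep $n$ of the left vertices. The nonempty neighborhoods of the right vertices form a list of at most $n/8$ sets. If $|X|\le\beta n$, then at least $3\Delta|X|/4$ of these sets meet $X$, with at most $\Delta|X|$ incidences in total. So at least $2\cdot3\Delta|X|/4-\Delta|X|=\Delta|X|/2$ of them meet $X$ exactly once.

Put $t=8\Delta$, and partition each set $C$ into $\lceil|C|/t\rceil$ pieces of size at most $t$. This adds at most $\Delta n/t=n/8$ sets. It does not decrease the number of sets that meet $X$ exactly once. ∎

### A.3 Proofs of Corollaries 3.2 and 3.3

**Proof of Corollary 3.2.** We use two padding operations. In both, we append a zero coordinate to every input and add the new input $(0,\dots,0,1)$ with label $y^1$. The new input is outside the affine hull of the old ones. Hence the value of each node there can be chosen independently of its other values.

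(a) If nothing else is changed, $\kappa$ stays the same. Give each node the same value at the new input as at $x^1$.

(b) If we also add an output whose zero set is $\{N+1\}$, then $\kappa$ increases by exactly one. One extra node, with vector $e_{N+1}$, suffices. Conversely, in any fit with $k$ nodes, the span in Observation 1 contains $e_{N+1}$. Its restriction to the old points then has dimension at most $k$. That restriction is spanned by $\mathbf 1$ and at most $k-1$ of the nodes.

Given a SAT formula, construct two data sets. The first, from Theorem 3.1, has $n_1$ points and satisfies $\kappa\le n_1-2$ if and only if the formula is satisfiable. The second, from [4, Theorem 3.1], has $n_2\ge4$ points and satisfies $\kappa\le2$ if and only if the formula is satisfiable. Put $N=n_1+n_2$ and $k=k(N)$.

- If $k\ge n_1-2$, take the first data set. Apply (b) $k-n_1+2$ times and (a) $N-k-2$ times.
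- Otherwise, take the second data set. Apply (b) $k-2$ times and (a) $n_1-k+2$ times.

The result has $N$ points, and it has $\kappa\le k$ if and only if the formula is satisfiable. ∎

**Proof of Corollary 3.3.** Take $Z_0$ and the sets (Z1)–(Z4) as the supports of the columns. In the first case of Theorem 4.2, the proof of Lemma 4.4 places all columns in $V^\perp$, which has dimension at most $(1-\delta)N$. In the second case, the signs of a nonzero left kernel vector would be balanced, contrary to Lemma 4.7. ∎

### A.4 Proof of Theorem 3.4

A *staircase of length $r$* consists of points $i_1,\dots,i_r$ and outputs $l_2,\dots,l_r$ such that, for $2\le s\le r$,

$$i_s\in Z_{l_s}\qquad\text{and}\qquad i_1,\dots,i_{s-1}\notin Z_{l_s}.$$

A staircase implies $\kappa\ge r-1$. Indeed, $\mathbf 1$ and any vectors with supports $Z_{l_2},\dots,Z_{l_r}$ form a nonsingular triangular matrix on the rows $i_1,\dots,i_r$. By Observation 1, such vectors lie in a space of dimension at most $\kappa+1$.

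**Part 1.** For sign vectors, write $\sigma\preceq\tau$ if $\tau$ agrees with $\sigma$ on the support of $\sigma$. We use Fan's lemma for the barycentric subdivision of the cross-polytope.

**Lemma A.1** (Fan [9]). *Let $\lambda:\{-1,0,1\}^N\setminus\{0\}\to\mathbb Z\setminus\{0\}$ satisfy $\lambda(-\sigma)=-\lambda(\sigma)$, and $\lambda(\sigma)\ne-\lambda(\tau)$ whenever $\sigma\preceq\tau$. Then some chain $\sigma_1\prec\dots\prec\sigma_N$ has label set $\{m_1,-m_2,\dots,(-1)^{N-1}m_N\}$, where $0<m_1<\dots<m_N$.*

Our labelling compares the two sides of a sign vector, following Matoušek's proof of Kneser's conjecture [13] and the zig-zag theorem of Simonyi and Tardos [15].

**Proposition A.2.** *If there is no balanced vector, then there is a staircase of length $\lceil N/2\rceil$.*

**Proof.** For $P\subseteq[N]$, let $\gamma(P)$ be the sum of $2^l$ over all $0\le l\le j$ such that $Z_l$ meets $P$. This function is monotone in $P$.

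A nonzero sign vector with positive part $P$ and negative part $Q$ is balanced exactly when $\gamma(P)=\gamma(Q)$. By assumption this never happens, so we may define

$$\lambda(\sigma)=\begin{cases}\gamma(P)&\text{if }\gamma(P)>\gamma(Q),\\-\gamma(Q)&\text{if }\gamma(Q)>\gamma(P).\end{cases}$$

This labelling is antipodal. Let $\sigma\preceq\tau$, where $\tau$ has parts $P'$ and $Q'$. If $\lambda(\sigma)=m>0$ and $\lambda(\tau)=-m$, then

$$m=\gamma(Q')>\gamma(P')\ge\gamma(P)=m,$$

which is impossible. The case $\lambda(\sigma)<0$ is symmetric.

Take the chain given by Lemma A.1, and let $P_s$ be the positive part of $\sigma_s$. Since $|\lambda|$ is nondecreasing along the chain, $\lambda(\sigma_s)=(-1)^{s-1}m_s$. Hence

$$P_1\subseteq P_3\subseteq P_5\subseteq\cdots\qquad\text{and}\qquad0<\gamma(P_1)<\gamma(P_3)<\gamma(P_5)<\cdots.$$

Choose $i_1\in P_1$. For $2\le s\le\lceil N/2\rceil$, some $Z_{l_s}$ meets $P_{2s-1}$ but not $P_{2s-3}$, and necessarily $l_s\ne0$. Choosing $i_s\in Z_{l_s}\cap P_{2s-1}$ gives the staircase. ∎

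Let the inputs be neighborly. If $\kappa=N-1$, then Lemma 4.1 and Proposition A.2 give a staircase of length $\lceil N/2\rceil$, which certifies that $\kappa>N/2-2$. If $\kappa\le N/2-2$, then a balanced vector exists and certifies that $\kappa\ne N-1$.

Both certificates can be checked in polynomial time. An NP-hardness reduction to this promise problem would therefore give NP = coNP.

**Part 2.** Start with $X=[N]$. While some $Z_l$, $0\le l\le j$, meets $X$ in at least one and at most $b$ points, delete those points from $X$.

Suppose that $X$ becomes empty. Then there were at least $N/b$ rounds. The set used in a round contains the points deleted in that round and misses all points deleted later. In particular, $Z_0$ can be used only in the last round. Taking one point from each round, in reverse order, gives a staircase. So $\kappa+1\ge N/b$, contrary to the hypothesis.

Thus the final $X$ is nonempty, and each $Z_l$ meets it in either no points or at least $b+1$ points. Assign independent uniform signs on $X$ and zeros elsewhere. The expected number of sets that are not split is at most $(j+1)2^{-b}<1$. The method of conditional expectations finds a balanced vector in polynomial time, and Lemma 4.1 gives the network. ∎

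### A.5 Proof of Theorem 3.5

It suffices to treat $j=2$, since further outputs can be labelled $1$ everywhere.

Boob, Dey and Lan reduce from Megiddo's two-hyperplane separability problem [14]. Their proof [4, Lemmas 4.5, 4.6 and 4.10] shows that it is NP-hard to distinguish two cases for data $(x^i,y^i)_{i\in[n]}$ in $\mathbb Q^d\times\{0,1\}$:

- the data are fitted by a function $[1-[a_1]_+-[a_2]_+]_+$ with $a_1,a_2$ affine;
- the data are fitted by no $(2,1)$-ReLU NN.

Let $m$ be an odd integer of polynomial size with $m\ge(n+6)^{1/\varepsilon}$. We construct data in $\mathbb R^{d+2}$, consisting of:

- the *old points* $(x^i,0,1)$, with labels $(1,y^i)$;
- the *line points* $(\mathbf 0,s,0)$ for integers $-4\le s\le m+5$. The first label is $0$ exactly when $s$ is odd and $1\le s\le m$. The second label is $0$ exactly when $s\in\{-4,m+5\}$.

Put $k=m+4$. Then $N=n+m+10$, so $N-k=n+6\le N^\varepsilon$.

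**Forward direction.** An affine function can be prescribed independently on the line and on the subspace $\{(x,0,1)\}$.

Use $m+2$ nodes that equal $[s-\tau]_+$ on the line, for $\tau=0,\dots,m+1$, and vanish on the old points. With bias $1$, these nodes give the piecewise linear interpolant of the first label, and so they fit the first output.

The last two nodes equal $[a_1]_+$ and $[a_2]_+$ on the old points. On the line they equal $[-3-s]_+$ and $[s-m-4]_+$, respectively. Subtracting both from $1$ fits the second output.

**Reverse direction.** Suppose that $m+4$ nodes fit the data. Let $f(s)$ and $g(s)$ be the two outputs on the line before their ReLUs. Each node has at most one breakpoint on the line.

For $s=0,\dots,m+1$, the labels force $f(s-1)-2f(s)+f(s+1)$ to be negative for even $s$ and positive for odd $s$. So $f$ has a breakpoint $\tau_s\in(s-1,s+1)$ at which its slope changes with that sign. These breakpoints are distinct: indices of equal parity have disjoint intervals, and indices of opposite parity have opposite slope changes.

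Likewise, $g$ has a breakpoint in $(-4,-2)$ and one in $(m+3,m+5)$. We have found $m+4$ distinct breakpoints. Each therefore belongs to exactly one node, and no node has any other breakpoint.

We claim that $g=1$ on all of $[-2,m+3]$. This holds at the integers. It also holds on $[-2,-1]$ and $[m+2,m+3]$, whose interiors contain no breakpoints. If the claim fails, let $[A,B]$ be a maximal block of consecutive unit intervals with integer endpoints, on each of which $g$ is not identically $1$. Then $g=1$ on $[A-1,A]$ and on $[B,B+1]$.

Each of the $B-A$ unit intervals in the block contains, in its interior, a breakpoint of $g$ at which $g\ne1$. The infimum and supremum of $\{s\in[A,B]:g(s)\ne1\}$ are two further breakpoints, at which $g=1$. So $[A,B]$ contains at least $B-A+2$ breakpoints. But $\tau_s\in[A,B]$ implies $A\le s\le B$, so it contains at most $B-A+1$. This contradiction proves the claim.

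Hence $g$ has no breakpoint at any $\tau_s$, and the corresponding $m+2$ nodes have weight zero in the second output. The two remaining nodes, restricted to the old points, give a $(2,1)$-ReLU NN that fits the original data. ∎

## References

[1] M. Arav, F. J. Hall, Z. Li, H. van der Holst, J. Sinkovic, L. Zhang. Minimum ranks of sign patterns via sign vectors and duality. arXiv:1312.6048.

[2] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is ∃ℝ-complete. NeurIPS 2023.

[3] A. Bhangale, S. Kopparty. The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486.

[4] D. Boob, S. S. Dey, G. Lan. Complexity of training ReLU neural network. Discrete Optimization 44 (2022). arXiv:1809.10787.

[5] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS 2020.

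[6] M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. STOC 2002.

[7] V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. NeurIPS 2023.

[8] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS 2021.

[9] K. Fan. A generalization of Tucker's combinatorial lemma with topological applications. Annals of Mathematics 56 (1952).

[10] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM Journal on Computing 34 (2005).

[11] D. P. Jacobs, R. E. Jamison. Complexity of recognizing equal unions in families of sets. Journal of Algorithms 37 (2000).

[12] V. Klee, R. Ladner, R. Manber. Signsolvability revisited. Linear Algebra and its Applications 59 (1984).

[13] J. Matoušek. A combinatorial proof of Kneser's conjecture. Combinatorica 24 (2004).

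[14] N. Megiddo. On the complexity of polyhedral separability. Discrete & Computational Geometry 3 (1988).

[15] G. Simonyi, G. Tardos. Local chromatic number, Ky Fan's theorem, and circular colorings. Combinatorica 26 (2006).

[16] M. Sipser, D. A. Spielman. Expander codes. IEEE Transactions on Information Theory 42 (1996).

[17] E. Stiemke. Über positive Lösungen homogener linearer Gleichungen. Mathematische Annalen 76 (1915).

[18] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR 2017.
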